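# Riemannian Frank-Wolfe with Exterior Oracle Queries: Near-Optimal Accelerated Rates under Pinched Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber and Sra showed that Riemannian Frank-Wolfe minimizes a smooth geodesically convex function over a compact geodesically convex set at the rate $O(1/k)$. We improve this rate without further assumptions on the set. We use the same linear oracle, but also query it at base points outside the set. The objective must be smooth and convex on a ball around the set.

On Hadamard manifolds with curvature between two negative constants, we obtain the dimension-free rates $\tilde O(1/k^2)$ for convex objectives and $\tilde O(1/k^4)$ for strongly convex ones. Both exponents are optimal for deterministic methods in high-dimensional hyperbolic space. In flat space the best dimension-free rate is $1/k$ in both cases. With a dimension-dependent constant, the rate $\tilde O(1/k^2)$ holds on every Hadamard manifold of bounded curvature, including the positive definite matrices.

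## 1 Introduction

The subject of this paper is the problem

$$\phi^*=\min_{x\in\mathcal X}\phi(x), \tag{1.1}$$

where $\mathcal X$ is a compact, geodesically convex (g-convex) subset of a Hadamard manifold $\mathcal M$, of diameter at most $D$. We are given one point of $\mathcal X$ and the *linear oracle*

$$(p,\xi)\ \longmapsto\ z\in\operatorname*{argmin}_{v\in\mathcal X}\ \langle \xi,\mathrm{Exp}_p^{-1}(v)\rangle,\qquad p\in\mathcal M,\ \xi\in T_p\mathcal M. \tag{1.2}$$

The Riemannian Frank-Wolfe method (RFW) of Weber and Sra [1] calls (1.2) at the current iterate. For $L$-smooth g-convex $\phi$, its error after $k$ calls is $O(LD^2/k)$. In high-dimensional Euclidean space no method based on the linear oracle does better, even for a squared distance [2, 3].

In Euclidean space the base point $p$ has no effect on the answer. In negative curvature it does. Seen from a distant point, $\mathcal X$ subtends an exponentially small angle, so (1.2) nearly minimizes the distance to that point. This does not give projections of points near $\mathcal X$, which is what projected gradient methods need. We show that it still suffices for acceleration.

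**Summary of results.** We allow base points outside $\mathcal X$. We assume that $\phi$ is g-convex and $L$-smooth, with gradient norm at most $LD$, on a ball around $\mathcal X$ (Assumption 1). The notation $\tilde O$ hides logarithms and polynomial factors in the curvature parameters.

- If the curvature lies in $[-b^2,-a^2]$ with $a>0$, then $\tilde O(\sqrt{LD^2/\varepsilon})$ oracle calls and evaluations of $\phi$ and its gradient give a feasible $\varepsilon$-minimizer (Theorem 3.9). RFW uses $O(LD^2/\varepsilon)$. Our bound does not depend on the dimension, and $\mathcal X$ may have corners or empty interior.
- If in addition $\phi$ is $\sigma$-strongly g-convex, then $\tilde O(\sqrt{L/\sigma}+(LD^2/\varepsilon)^{1/4})$ oracle calls suffice, wherever the minimizer lies (Theorem 3.9).
- For deterministic methods in high-dimensional hyperbolic space, the exponent $1/4$ is optimal (Theorem 3.10). The exponent $1/2$ is optimal by a known lower bound.
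- If the curvature lies in $[-b^2,0]$ and $\dim\mathcal M=n$, then $\tilde O(n\sqrt{LD^2/\varepsilon})$ oracle calls suffice, or $\tilde O(n\sqrt{L/\sigma})$ in the strongly convex case (Theorem 4.1). This covers Hermitian positive definite (HPD) matrices.

**Related work.** To our knowledge, $O(1/k)$ is the best published rate for arbitrary g-convex sets. Linear rates are known for a strongly convex objective with an interior minimizer [1], and for strongly convex sets when the gradient does not vanish [4]. Online and composite versions of RFW appear in [5, 6].

For Euclidean *strongly convex* sets and objectives, Garber and Hazan [7] proved the rate $k^{-2}$. Pokutta [8] recently showed that the optimal rate there is $k^{-4}$; see also Grimmer and Liu [9]. Here the curvature of the manifold takes the place of that of the set. Accelerated constrained methods on Hadamard manifolds were given in [10, 11], using projections.

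We borrow several ideas. The inexact proximal outer loop follows Catalyst [12] and its Riemannian counterpart [10]. Restarted motion without friction has been studied in Euclidean space [13, 14]. Our inner loop is an estimate-sequence method in the sense of Nesterov, with null steps as in bundle methods. It resembles quadratic averaging [15] and Frank-Wolfe with averaged gradients [16], and it uses the squared-distance minorants of Criscitiello and Kim [17]. Moreau envelopes were used for projection-free optimization in [18], and on Hadamard manifolds in, for example, [19].

## 2 Background

Let the sectional curvatures of $\mathcal M$ lie in $[-b^2,-a^2]$ with $a\ge0$. In the proofs we rescale the metric so that $D=1$, and weaken the curvature bounds so that $a\le1\le b$. Let $B$ be the closed ball of radius $2D$ about the given feasible point. It contains every point within distance $1$ of $\mathcal X$, and projection onto it is explicit.

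We write $\nabla$ for the Riemannian gradient, $\mathrm{Log}=\mathrm{Exp}^{-1}$, and $[x,z]_t=\mathrm{Exp}_x(t\,\mathrm{Log}_xz)$. Put $\zeta=20b$. We use the following standard comparison results [20]; for (G3) see [21, Cor. 2.5].

**(G1)** The function $\frac12d^2(p,\cdot)$ has gradient $-\mathrm{Log}_xp$ at $x$. Its Hessian is at least $I$ everywhere, and at most $\zeta I$ within distance $10$ of $p$.

**(G2)** The map $\mathrm{Log}_x$ is $1$-Lipschitz, and $\mathrm{Exp}_x$ is $\frac{\sinh b\rho}{b\rho}$-Lipschitz on the ball of radius $\rho$. For $t\in[0,1]$ we have $d([x,z]_t,[x,z']_t)\le t\,d(z,z')$.

**(G3)** For $t\in[0,1]$,
$$d^2([x,x']_t,[q,q']_t)\le(1-t)d^2(x,q)+t\,d^2(x',q')-t(1-t)\big(d(x,x')-d(q,q')\big)^2.$$

### 2.1 Gradients, convexity, smoothness

For $0\le\sigma\le\beta$, call a differentiable function $\psi$ *$(\sigma,\beta)$-regular* if, for all $x,v\in B$,

$$\tfrac\sigma2d^2(x,v)\le\psi(v)-\psi(x)-\langle\nabla\psi(x),\mathrm{Log}_xv\rangle\le\tfrac\beta2d^2(x,v),\qquad\|\nabla\psi(x)\|\le\beta D.$$

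**Assumption 1.** The objective $\phi$ is $(\sigma,L)$-regular and can be evaluated on $B$. The constants $a,b,D,\sigma,L$ are known.

The gradient bound can always be met by enlarging $L$. An *evaluation* returns a value and a gradient. An *$\eta$-evaluation* returns both with error at most $\eta$. We count evaluations and calls to (1.2), and treat $\mathrm{Exp}$ and $\mathrm{Log}$ as available.

The notation $O(\cdot)$ hides factors polynomial in $1+bD$ and, for results that assume $a>0$, in $1+1/(aD)$. The notation $\tilde O(\cdot)$ also hides powers of logarithms of the ratios of the parameters involved, such as $LD^2/\varepsilon$ and $L/\sigma$. All internal tolerances are inverse polynomial in these quantities. Neither notation hides the dimension.

## 3 Accelerated Riemannian Frank-Wolfe

A distant base point helps when the gradient is large. To keep it large, we work with the Moreau envelopes

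$$\phi_t(x)=\min_{q\in B}\Big\{\phi(q)+\frac{d^2(x,q)}{2t}\Big\}\quad(t>0),\qquad\phi_0=\phi,$$

and decrease $t$ gradually. Decreasing $t$ raises the value at the current point by at most a multiple of the squared gradient norm. If the gradient is small, we accept this loss. If it is large, a subroutine DESCENT recovers it. Proposition 3.4 provides this subroutine and a constant $c\in(0,1)$.

---

**Algorithm 1** One phase of accelerated RFW ($\sigma>0$, $D=1$)

1. Input: $x\in\mathcal X$ with $\phi(x)-\phi^*\le2\varepsilon$.
2. Set $t_0=4/\sigma$. While $t_{j-1}>2c/L$, set $t_j=t_{j-1}/(1+2c/\zeta)$ and $\beta_j=\zeta/t_j$. End the sequence with $t_J=0$ and $\beta_J=L$.
3. For $j=1,\dots,J$:
   - Put $\gamma_j=\sqrt{\beta_j\varepsilon/(2cJ)}$.
   - Compute $\gamma$ with $\gamma-\gamma_j/10\le\|\nabla\phi_{t_j}(x)\|\le\gamma$.
   - If $\gamma>\gamma_j$, replace $x$ by DESCENT$(\phi_{t_j},x,\gamma,\varepsilon/2)$.
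4. Return $x$.

---

### 3.1 The linear oracle at a distant base point

**Lemma 3.1 (Distant oracle).** *Let $a>0$ and $\alpha=a/12$. Let $x\in\mathcal X$, let $u\in T_x\mathcal M$ be a unit vector, and let $\eta\in(0,1)$. One oracle call, based at distance $O(\log(2/\eta))$ from $x$, returns $z\in\mathcal X$ such that, for all $v\in\mathcal X$,*

$$\langle u,\mathrm{Log}_xz\rangle+\alpha\,d^2(x,z)\le\tfrac12\big(\langle u,\mathrm{Log}_xv\rangle+\zeta d^2(x,v)\big)+\eta. \tag{3.1}$$

*Proof.* Take $R\ge2$, and call the oracle with $p=\mathrm{Exp}_x(-Ru)$ and $\xi=\mathrm{Log}_p(x)/R$. For $v\in\mathcal X$, let $r=d(p,v)\in[R-1,R+1]$ and let $\theta$ be the angle at $p$ between $x$ and $v$. Comparison with the plane of curvature $-a^2$ gives

$$\cosh a\ge\cosh(a(R-r))+\sinh(aR)\sinh(ar)(1-\cos\theta).$$

Hence, for a suitable $R=O(\log(2/\eta))$,

$$0\le d(p,v)-\langle\xi,\mathrm{Log}_pv\rangle=r(1-\cos\theta)\le\frac{(R+1)(\cosh a-1)}{\sinh^2(a(R-1))}\le\frac\eta2 .$$

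So $z$ minimizes $h=d(p,\cdot)-R$ on $\mathcal X$ up to $\eta/2$.

We have $h(x)=0$ and $\nabla h(x)=u$. On $\mathcal X$ we have $|h|\le1$, and Hessian comparison gives $a(I-dh\otimes dh)\preceq\mathrm{Hess}\,h\preceq(1+b)I$. Therefore

$$\langle u,\mathrm{Log}_xz\rangle\le h(z)\le\langle u,\mathrm{Log}_xv\rangle+\zeta d^2(x,v)+\eta/2.$$

The lower Hessian bound also gives $\mathrm{Hess}\,e^{ah}\succeq a^2e^{ah}I\succeq(a^2/3)I$ on $\mathcal X$. Since $e^{ah(z)}\le e^{a\eta/2}\le1+a\eta$, Taylor's formula yields

$$\langle u,\mathrm{Log}_xz\rangle+\tfrac a6d^2(x,z)\le\eta.$$

Averaging the last two displays proves (3.1). ∎

### 3.2 An outer loop by geodesic reflection

This subsection does not need $a>0$. Let $\psi$ be $(\sigma,\beta)$-regular with $\sigma>0$. Let $\mathcal Y\subseteq B$ be compact and g-convex, and put $\psi^*=\min_{\mathcal Y}\psi$.

Fix $\mu>0$ and $T=\lceil2\sqrt{\mu/\sigma}\rceil$. An *epoch* starts at $x_{-1}=x_0\in\mathcal Y$. For $k=0,\dots,T-1$ it sets

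$$y_k=\mathrm{Exp}_{x_k}(-\mathrm{Log}_{x_k}x_{k-1}),\qquad F_k=\psi+\tfrac\mu2d^2(\cdot,y_k),$$

and takes as $x_{k+1}$ an $\varepsilon'$-minimizer of $F_k$ on $\mathcal Y$.

**Lemma 3.2 (One epoch).** *Let $\delta=\varepsilon'+6\sqrt{\mu\varepsilon'}$. Then $F_k(x_k)\le\psi(x_0)+k\delta$, and*

$$\min_{k\le T}\psi(x_k)-\psi^*\le\Big(1-\frac1{12\zeta}\Big)(\psi(x_0)-\psi^*)+12\zeta T\delta. \tag{3.2}$$

*Proof.* The function $F_k$ is $\mu$-strongly convex, so $x_{k+1}$ lies within $\sqrt{2\varepsilon'/\mu}$ of its minimizer on $\mathcal Y$. Quadratic growth at that minimizer and $\operatorname{diam}\mathcal Y\le4$ give

$$F_k(x_{k+1})+\tfrac\mu2d^2(x_{k+1},v)\le F_k(v)+\delta\qquad(v\in\mathcal Y). \tag{3.3}$$

Since $F_k(x_k)=\psi(x_k)+\frac\mu2d^2(x_k,x_{k-1})$, taking $v=x_k$ proves the first claim by induction.

Put $g=\psi(x_0)-\psi^*$ and $\theta=1/(12\zeta)$, and suppose that (3.2) fails. Then $T\delta<\theta g$, and $\psi(x_k)-\psi^*>(1-\theta)g$ for all $k\le T$. The first claim now gives $\mu d^2(x_k,x_{k-1})\le4\theta g$.

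Let $x^*$ minimize $\psi$ on $\mathcal Y$, and put $h=\frac12d^2(\cdot,x^*)$ and $h_k=h(x_k)$. By (G1),

$$h(y_k)\le2h_k-h_{k-1}+\zeta d^2(x_k,x_{k-1}).$$

Taking $v=x^*$ in (3.3), we get

$$\mu(h_{k+1}-2h_k+h_{k-1})\le-(1-\theta)g+g/3+\delta\le-g/2.$$

As $h_{-1}=h_0\le g/\sigma$, it follows that $h_T\le g/\sigma-gT(T+1)/(4\mu)<0$. This is a contradiction. ∎

Restarting each epoch from the best point of the previous one thus reduces the error geometrically, down to $O(T\delta)$.

The next consequence is a variant of results in [10, 11]. An *$\eta$-projection* of $p$ onto $\mathcal Y$ is a point $z\in\mathcal Y$ with $d^2(p,z)\le d^2(p,\mathcal Y)+\eta$.

**Lemma 3.3 (Acceleration with projections).** *An $\varepsilon$-minimizer of $\psi$ on $\mathcal Y$ can be found with $\tilde O(\sqrt{\beta/\sigma})$ evaluations and $\eta$-projections of points within distance $1$ of $\mathcal Y$, where $\eta$ is inverse polynomial.*

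*Proof.* Run epochs with $\mu=\beta$. On $B$, each $F=F_k$ is $(\beta,\beta')$-regular with $\beta'=(1+\zeta)\beta$. Given $x\in\mathcal Y$, let $z$ be an $\eta$-projection of $p=\mathrm{Exp}_x(-\nabla F(x)/\beta')$. By smoothness and (G1), for all $v\in\mathcal Y$,

$$F(z)-F(x)\le\tfrac{\beta'}2\big(d^2(p,z)-d^2(p,x)\big)\le\langle\nabla F(x),\mathrm{Log}_xv\rangle+\tfrac{\zeta\beta'}2d^2(x,v)+\tfrac{\beta'\eta}2 .$$

Let $\hat x$ minimize $F$ on $\mathcal Y$, and take $v=[x,\hat x]_t$ with $t=\beta/(\zeta\beta')$. The right side is then at most $t(F(\hat x)-F(x))+\beta'\eta/2$. So each subproblem takes $\tilde O(1)$ such steps, and Lemma 3.2 completes the proof. ∎

### 3.3 Descent from a point with a large gradient

**Proposition 3.4 (DESCENT).** *Let $a>0$. There is $c\in(0,1)$, with $1/c$ polynomial in $b$, such that the following holds. Let $\psi$ be $(\sigma,\beta)$-regular with $\sigma>0$, let $\bar x\in\mathcal X$ and $\varepsilon>0$, and suppose that $0<0.9\gamma\le\|\nabla\psi(\bar x)\|\le\gamma$. Then one can find $x\in\mathcal X$ with*

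$$\psi(x)\le\max\Big\{\psi(\bar x)-\frac{c\gamma^2}\beta,\ \min_{\mathcal X}\psi+\varepsilon\Big\}$$

*using $\tilde O(\sqrt{\beta/\gamma}+\sqrt{\beta/\sigma})$ oracle calls and $\eta$-evaluations of $\psi$, where $\eta$ is inverse polynomial.*

The proof occupies this subsection. We normalize $\psi(\bar x)=0$, which at most doubles the evaluation error. Note that $\gamma\le2\beta$. Put

$$s=\frac{c\gamma^2}{\beta},\qquad r=\sqrt{s/\beta}\le2\sqrt c,\qquad\nu=4\zeta\gamma,\qquad\mu=\zeta\nu,$$

so that $s/r=\sqrt c\,\gamma$. We take $\eta\le s/10$. The letter $C$ denotes quantities bounded by polynomials in $b$, independently of $c$. We will impose finitely many conditions of the form $C\sqrt c\le1$, and these determine $c$.

DESCENT evaluates $\psi$ only on $\mathcal X$. **It stops as soon as a computed value of $\psi$ is at most $-2s$**, since that point satisfies the proposition. Until then,

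$$\psi(v)\ge-3s\quad\text{at every evaluated point }v. \tag{3.4}$$

All arguments below concern the run before this stop.

Let $m=\lceil b^2\rceil$. To *probe* $v\in\mathcal X$ means to evaluate $\psi$ at $[\bar x,v]_{i/(2m)}$ for $i=0,\dots,2m$.

**Lemma 3.5 (The gradient norm is stable).** *If $v$ has been probed and $\psi(v)\le6s$, then $\frac23\gamma\le\|\nabla\psi(v)\|\le\frac43\gamma$.*

*Proof.* By convexity and (3.4), the values at all probe points lie in $[-3s,6s]$. Let $x,q,x'$ be consecutive probe points, and put $g=\nabla\psi(q)$. The errors at $x$ and $x'$ of the linearization at $q$ are nonnegative. Their sum is $\psi(x)+\psi(x')-2\psi(q)\le18s$. Hence

$$\psi(w)\ge\psi(x)-18s+\langle g,\mathrm{Log}_qw-\mathrm{Log}_qx\rangle\qquad(w\in B). \tag{3.5}$$

First let $w$ lie at distance $r$ from $x$ in the direction $-\nabla\psi(x)$. Smoothness, (3.5) and (G2) give

$$\|\nabla\psi(x)\|\le\|g\|+19\sqrt c\,\gamma.$$

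Next let $w=\mathrm{Exp}_q(\mathrm{Log}_qx+rg/\|g\|)$. For small $c$ we have $r\le1/(2m)$. So $d(x,w)\le\Lambda r$, where $\Lambda=\sinh(b/m)/(b/m)$ satisfies $\Lambda^m\le e^{b^2/(6m)}<1.2$. Smoothness and (3.5) give

$$\|g\|\le\Lambda\|\nabla\psi(x)\|+19\sqrt c\,\gamma.$$

Each inequality is trivial if its left side vanishes, and both also hold for $x'$.

Chaining over $m$ triples shows that each of $\|\nabla\psi(\bar x)\|$ and $\|\nabla\psi(v)\|$ is at most $1.2$ times the other plus $46m\sqrt c\,\gamma$. The claim follows for small $c$. ∎

We now solve one proximal subproblem. Fix $x_0\in\mathcal X$ and $y$ such that

$$d(x_0,y)\le1,\qquad F:=\psi+\tfrac\mu2d^2(\cdot,y),\qquad F(x_0)\le s. \tag{3.6}$$

On $B$, the function $F$ is $\mu$-strongly convex and $\beta_F$-smooth, with $\beta_F=\beta+\zeta\mu\le C\beta$.

Call $v\in\mathcal X$ *admissible* if $F(v)\le6s$. If such a point has been probed, (3.4) gives $\mu d^2(v,y)\le18s$. We probe $x_0$ at the outset. Since $\mu s\le Cc\gamma^2$, every probed admissible $v$ satisfies

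$$\|\nabla F(v)-\nabla\psi(v)\|\le C\sqrt c\,\gamma,\qquad\mu\,d(v,x_0)\le C\sqrt c\,\gamma. \tag{3.7}$$

To build a *minorant* at an admissible $v$, we first probe $v$ and $[x_0,v]_{1/2}$. The latter point is admissible by convexity. Let $\tilde F(v)$ and $\tilde g$ be the computed value and gradient of $F$ at $v$. Set

$$p_v=\mathrm{Exp}_v(-\tilde g/\nu),\qquad\ell_v=\tilde F(v)+\tfrac\nu2\big(d^2(\cdot,p_v)-d^2(v,p_v)\big).$$

Lemma 3.5 and (3.7) give $\|\tilde g\|\le2\gamma$, so $d(v,p_v)\le1$. By (G1), we have $\nabla\ell_v(v)=\tilde g$ and $\nu I\preceq\mathrm{Hess}\,\ell_v\preceq\mu I$ on $B$, and $\ell_v$ is $2\nu$-Lipschitz on $\mathcal X$. Consequently,

$$\ell_v-2\eta\le F\le\ell_v+\tfrac{\beta_F}2d^2(\cdot,v)+2\eta\quad\text{on }\mathcal X. \tag{3.8}$$

A *model* is a convex combination of minorants. Minimizing it is a constrained Karcher mean problem.

**Lemma 3.6 (Minimizing a model).** *An $\eta$-minimizer on $\mathcal X$ of any model $\Psi$ can be found with $O(\log(4\gamma/\eta))$ oracle calls and evaluations.*

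*Proof.* We first show that

$$\|\nabla\Psi(x_0)-\nabla\psi(x_0)\|\le C\sqrt c\,\gamma. \tag{3.9}$$

It suffices to treat $\Psi=\ell_v$. Let $q=[x_0,v]_{1/2}$, and let $\ell$ be given by the formula for $\ell_q$ with exact data. Then $E=F-\ell$ is nonnegative on $B$, and it satisfies the upper smoothness inequality with constant $\beta_F$. By convexity of $\ell$,

$$E(x_0)+E(v)\le F(x_0)+F(v)-2F(q)\le13s.$$

A step of length $r$ against $\nabla E$ therefore shows that $\|\nabla E\|\le13s/r+\beta_Fr/2\le C\sqrt c\,\gamma$ at both $x_0$ and $v$.

In particular, $\|\nabla(\ell_v-\ell)(v)\|\le C\sqrt c\,\gamma$. The Hessian of $\ell_v-\ell$ has norm at most $\mu$, so by (3.7) a bound of the same form holds at $x_0$. Finally, $\nabla\ell(x_0)=\nabla F(x_0)-\nabla E(x_0)$. With (3.7), this proves (3.9).

Next consider any $w\in\mathcal X$ with $\Psi(w)\le\Psi(x_0)$. Write $\mathrm{Log}_{x_0}w=\rho e$ with $\rho\ge0$ and $\|e\|=1$. If $\rho<r$, then $\mu\rho\le C\sqrt c\,\gamma$. Otherwise we evaluate $\psi$ at $\mathrm{Exp}_{x_0}(re)\in\mathcal X$. By (3.4), smoothness and $\psi(x_0)\le s$, we get $\langle\nabla\psi(x_0),e\rangle\ge-5\sqrt c\,\gamma$. Strong convexity gives $\langle\nabla\Psi(x_0),e\rangle\le-\nu\rho/2$. By (3.9), again $\mu\rho\le C\sqrt c\,\gamma$.

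In both cases, $\|\nabla\Psi(w)\|$ differs from $\|\nabla\psi(x_0)\|$ by at most $C\sqrt c\,\gamma$. For small $c$, Lemma 3.5 gives

$$\gamma/2\le\|\nabla\Psi(w)\|\le2\gamma. \tag{3.10}$$

We now take Frank-Wolfe steps, starting at $w=x_0$. Apply Lemma 3.1 at $w$, with $u=\nabla\Psi(w)/\|\nabla\Psi(w)\|$ and tolerance $\eta/(8\gamma)$. Let $w^+=[w,z]_\theta$, where $\theta=\alpha\gamma/\mu=\alpha/(4\zeta^2)$. By (3.10) and (3.1), for every $v\in\mathcal X$,

$$\begin{aligned}\Psi(w^+)-\Psi(w)&\le\theta\|\nabla\Psi(w)\|\big(\langle u,\mathrm{Log}_wz\rangle+\alpha d^2(w,z)\big)\\&\le\tfrac\theta2\big(\langle\nabla\Psi(w),\mathrm{Log}_wv\rangle+\tfrac\nu2d^2(w,v)\big)+\tfrac{\theta\eta}4\\&\le\tfrac\theta2\big(\Psi(v)-\Psi(w)\big)+\tfrac{\theta\eta}4 .\end{aligned}$$

Keep the better of $w$ and $w^+$, so that the argument for (3.10) applies again. The initial error is at most $2\gamma$. After $i$ steps it is at most $2\gamma(1-\theta/2)^i+\eta/2$. ∎

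Put $\tau=\sqrt{s/(8\nu)}$, so that $1/\tau=O(\sqrt{\beta/\gamma})$. For small $c$ we have $\tau\le\frac12$ and $\beta_F\tau^2\le\nu/4$.

---

**Algorithm 2** The proximal subproblem (3.6)

Set $\Psi_0=\ell_{x_0}$, and let $z_0$ be an $\eta$-minimizer of $\Psi_0$ on $\mathcal X$. For $i=0,1,\dots$:

1. Let $w=[x_i,z_i]_\tau$. If $\tilde F(w)\le5s$, set $v=w$ (a *regular step*). Otherwise find $v$ between $x_i$ and $w$ with $4s\le\tilde F(v)\le5s$, by bisection (a *null step*).
2. Set $\Psi_{i+1}=(1-\tau)\Psi_i+\tau\ell_v$. Let $z_{i+1}$ be an $\eta$-minimizer of $\Psi_{i+1}$ on $\mathcal X$.
3. Let $x_{i+1}$ be whichever of $x_i$ and $[x_i,z_{i+1}]_\tau$ has the smaller computed value of $F$.

---

Computed values are stored and reused, so $\tilde F(x_i)\le s+\eta$ and $F(x_i)\le s+2\eta$. Every $v$ chosen in step 1 is admissible. Since $F$ is $C\beta$-Lipschitz on $\mathcal X$ and $\eta\le s/10$, the bisection takes $O(\log(2+\beta/s))$ evaluations.

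**Lemma 3.7 (Inner rate).** *After $\lceil\tau^{-1}\log(3\gamma/\eta)\rceil$ iterations, $x_i$ is an $(11\eta/\tau)$-minimizer of $F$ on $\mathcal X$.*

*Proof.* Let $\rho=d(z_i,z_{i+1})$. We claim that

$$F(x_{i+1})\le(1-\tau)F(x_i)+\tau\ell_v(z_{i+1})+\nu\rho^2/8+6\eta. \tag{3.11}$$

In a regular step, $x'=[x_i,z_{i+1}]_\tau$ satisfies $d(x',v)\le\tau\rho$ by (G2). So (3.8) gives $F(x')\le\ell_v(x')+\nu\rho^2/8+2\eta$. Now use convexity of $\ell_v$, together with $\ell_v(x_i)\le F(x_i)+2\eta$ and $F(x_{i+1})\le F(x')+2\eta$. This gives (3.11).

In a null step, $\ell_v(v)\ge4s$ and $\ell_v(x_i)\le2s$, and $v=[x_i,z_i]_t$ with $0<t\le\tau$. Convexity gives $\ell_v(z_i)\ge2s+2s/t\ge F(x_i)+s/\tau$. By the Lipschitz bound and $s=8\nu\tau^2$,

$$\tau\ell_v(z_{i+1})\ge\tau F(x_i)+s-2\nu\tau\rho\ge\tau F(x_i)-\nu\rho^2/8.$$

Since $F(x_{i+1})\le F(x_i)+2\eta$, inequality (3.11) holds again.

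Both $z_i$ and $z_{i+1}$ are subject to the quadratic growth of $\Psi_i$ at its minimizer on $\mathcal X$. This gives $\Psi_i(z_{i+1})\ge\min_{\mathcal X}\Psi_i+\nu\rho^2/4-\eta$. Hence

$$\min_{\mathcal X}\Psi_{i+1}\ge(1-\tau)\min_{\mathcal X}\Psi_i+\tau\ell_v(z_{i+1})+\nu\rho^2/8-2\eta.$$

So $\Delta_i=F(x_i)-\min_{\mathcal X}\Psi_i$ satisfies $\Delta_{i+1}\le(1-\tau)\Delta_i+8\eta$. Also $\Delta_0\le3\gamma$, and $F(x_i)-\min_{\mathcal X}F\le\Delta_i+2\eta$ by (3.8). The claim follows. ∎

*Proof of Proposition 3.4.* Run the epochs of Section 3.2 on $\mathcal Y=\mathcal X$ with the above $\mu$, starting at $\bar x$. Restart each epoch from the iterate with the smallest computed value of $\psi$ so far. Minimize each $F_k$ by Algorithm 2, started at the outer iterate $x_k$, so that $\varepsilon'=11\eta/\tau$.

Every epoch starts at a point with $\psi\le2\eta$. Choose $\eta$ so that $2\eta+T\delta\le s$. Lemma 3.2 then gives $F_k(x_k)\le s$ inductively. Also $d(x_k,y_k)=d(x_k,x_{k-1})\le1$. Thus (3.6) holds for every subproblem.

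Each restart adds at most $2\eta$ to (3.2). For a small enough inverse polynomial $\eta$, we therefore reach an $\varepsilon$-minimizer in $\tilde O(1)$ epochs, unless the stopping rule applies first. By Lemmas 3.6 and 3.7, the total cost is

$$\tilde O(T/\tau)=\tilde O\big((1+\sqrt{\gamma/\sigma})\sqrt{\beta/\gamma}\big).\qquad∎$$

### 3.4 Convergence analysis

We need one more lemma, which collects the properties of the envelopes.

**Lemma 3.8 (Envelopes).** *Let $t>0$ and $x\in\mathcal X$.*

1. *We have $\phi_t\le\phi$ on $B$, and $\phi_t$ is $\big(\frac\sigma{1+\sigma t},\frac\zeta t\big)$-regular.*
2. *For $0\le t'<t$, we have $\phi_{t'}(x)\le\phi_t(x)+\frac{t-t'}2\|\nabla\phi_{t'}(x)\|^2$.*
3. *An $\eta$-evaluation of $\phi_t$ at $x$ takes $\tilde O(\sqrt{1+Lt})$ evaluations of $\phi$ and no oracle calls.*

*Proof.* Write $q_x$ for the minimizer that defines $\phi_t(x)$.

(1) Taking $q=x$ gives $\phi_t\le\phi$. Strong convexity follows from (G3), applied to $x,x',q_x,q_{x'}$, and the inequality $\sigma Q^2+(P-Q)^2/t\ge\sigma P^2/(1+\sigma t)$. The smooth function $\phi(q_x)+d^2(\cdot,q_x)/(2t)$ touches the convex function $\phi_t$ from above at $x$. Hence $\nabla\phi_t(x)=-\mathrm{Log}_x(q_x)/t$, and (G1) gives the remaining bounds.

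(2) Let $\rho=d(x,q_x)$ and $w=[x,q_x]_{1-t'/t}$. Then $\phi_{t'}(w)\le\phi(q_x)+t'\rho^2/(2t^2)$. By convexity of $\phi_{t'}$,

$$\phi_t(x)\ge\phi_{t'}(w)+\frac{(t-t')\rho^2}{2t^2}\ge\phi_{t'}(x)+(t-t')\Big(\frac{\rho^2}{2t^2}-\frac\rho t\|\nabla\phi_{t'}(x)\|\Big).$$

Minimizing the right side over $\rho$ proves the claim.

(3) Apply Lemma 3.3 with $\mathcal Y=B$ to $\phi+d^2(x,\cdot)/(2t)$, which is $(1/t,L+\zeta/t)$-regular. An $\varepsilon'$-minimizer lies within $\sqrt{2t\varepsilon'}$ of $q_x$. It gives the value of $\phi_t$ up to $\varepsilon'$ and, by (G2), the gradient up to $\sqrt{2\varepsilon'/t}$. ∎

**Theorem 3.9 (Accelerated rates).** *Let $\mathcal M$ be a Hadamard manifold with sectional curvatures in $[-b^2,-a^2]$, where $a>0$. Let $\mathcal X$ be a compact g-convex set of diameter at most $D$, with the oracle (1.2) available at all base points. Suppose that Assumption 1 holds and $0<\varepsilon\le LD^2$. A deterministic method finds $x\in\mathcal X$ with $\phi(x)-\phi^*\le\varepsilon$ at the following cost, independently of the dimension.*

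1. *If $\sigma>0$, it uses*
$$\tilde O\Big(\sqrt{L/\sigma}+(LD^2/\varepsilon)^{1/4}\Big)\ \text{ oracle calls and }\ \tilde O\Big(\sqrt{L/\sigma}\,\big(1+(\sigma D^2/\varepsilon)^{1/4}\big)\Big)\ \text{ evaluations.}$$
2. *For any $\sigma\ge0$, it uses $\tilde O(\sqrt{LD^2/\varepsilon})$ oracle calls and evaluations.*

*Proof.* (1) Let $x^*$ solve (1.1). We show that after step $j$ of Algorithm 1,

$$\phi_{t_j}(x)\le\phi^*+\frac\varepsilon2+\frac{j\varepsilon}{2J}. \tag{3.12}$$

The input satisfies $d^2(x,x^*)\le4\varepsilon/\sigma$. So $\phi_{t_0}(x)\le\phi^*+\sigma d^2(x,x^*)/8\le\phi^*+\varepsilon/2$, which is the case $j=0$.

For $j\ge1$, the function $\phi_{t_j}$ is $(\sigma/5,\beta_j)$-regular, and $(t_{j-1}-t_j)/2\le c/\beta_j$. By Lemma 3.8, at the start of step $j$,

$$\phi_{t_j}(x)\le\phi_{t_{j-1}}(x)+c\gamma^2/\beta_j.$$

If $\gamma\le\gamma_j$, the last term is at most $\varepsilon/(2J)$. Otherwise Proposition 3.4 applies. Since $\min_{\mathcal X}\phi_{t_j}\le\phi^*$, it returns a point where $\phi_{t_j}$ is at most $\max\{\phi_{t_{j-1}}(x),\phi^*+\varepsilon/2\}$. This proves (3.12). Taking $j=J$ shows that the phase returns an $\varepsilon$-minimizer.

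We have $J=O(\log(2L/\sigma))$ and $\sigma\le\beta_j\le O(L)$. DESCENT is called only when $\gamma>\gamma_j$. So step $j$ uses

$$\tilde O\big((\beta_j/\varepsilon)^{1/4}+\sqrt{\beta_j/\sigma}\big)$$

oracle calls and evaluations of $\phi_{t_j}$. Each of the latter costs $\tilde O(\sqrt{L/\beta_j})$ evaluations of $\phi$. The two bounds on $\beta_j$ now give the stated counts for one phase.

The initial error is at most $L$. Running phases with targets $L/2,L/4,\dots$ adds one logarithmic factor.

(2) Let $x_{\rm in}$ be the given feasible point. The function $\phi+\frac\varepsilon2d^2(\cdot,x_{\rm in})$ is $(\varepsilon,L+\zeta\varepsilon)$-regular, and it exceeds $\phi$ by at most $\varepsilon/2$ on $\mathcal X$. Apply part 1 to it with accuracy $\varepsilon/2$. ∎

### 3.5 Optimality of the rates

Criscitiello and Boumal [19, Table 1 and Thm. 11] consider $L$-smooth g-convex functions on high-dimensional hyperbolic space that have a minimizer in a given ball of fixed radius. They show that deterministic methods need $\tilde\Omega(\sqrt{L/\varepsilon})$ evaluations. Taking $\mathcal X$ to be that ball shows that the total count in Theorem 3.9(2) has the optimal exponent.

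For part 1 we need a lower bound that allows arbitrary base points. We use a resisting oracle in the style of Nemirovski and Yudin. As in the Euclidean bounds [8, 9], the minimizer is hidden in a region that shrinks with $k$.

**Theorem 3.10 (Lower bound).** *Let $k\ge1$. Let $\mathcal M$ be hyperbolic space of curvature $-1$ and dimension $n\ge68k$, fix $o\in\mathcal M$, and let $\phi=\frac12d^2(\cdot,o)$. Consider any deterministic method that makes at most $k$ calls to (1.2). There are a compact g-convex set $\mathcal X$ within distance $\frac12$ of $o$, a feasible starting point, and valid oracle answers for which the output is infeasible or has error at least $10^{-12}k^{-4}$.*

*Proof.* Write points of the hyperboloid as $x=(x^0,x_s)$, and let $\langle\cdot,\cdot\rangle$ be the Lorentz product. In the Klein coordinates $\bar x=x_s/x^0$, g-convexity is ordinary convexity and $d(o,x)=\operatorname{artanh}|\bar x|$.

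*Construction.* Put $\rho=1/40$, $N=64k$, $r=10^{-5}k^{-3/2}$ and $h=100r^2$. Fix a unit vector $e_0$. Let $K$ be the Euclidean ball of radius $\rho$ about the starting point $9\rho e_0$. For orthonormal $e_0,\dots,e_N$, define

$$v_i=ihe_0+re_i,\qquad\mathcal X_j=\operatorname{conv}(K\cup\{v_1,\dots,v_j\}),\qquad\mathcal X=\mathcal X_N.$$

Then $|v_i|\le\rho/10$, and $\mathcal X$ lies in the Klein ball of radius $1/4$.

At query $j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to the spatial parts of all base points and directions queried so far. Answer with a minimizer over $\mathcal X_j$. After the output $w$ is produced, choose the remaining $e_i$ orthogonal to all these vectors and to $\bar w$.

*The answers are valid.* Let $(p,\xi)$ be query $j$; we may assume $\|\xi\|=1$. Let $z$ be a minimizer for this query over the final set $\mathcal X$. It suffices to show that $z\in\mathcal X_j$.

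The oracle's objective is $A(d)\langle\xi,z\rangle$, where $d=d(p,z)$ and $A(d)=d/\sinh d$. Its gradient at $z$ is $\omega+\langle\omega,z\rangle z$, where

$$\omega=A(d)\,\xi-A'(d)\frac{\langle\xi,z\rangle}{\sinh d}\,p,$$

and $\omega=\xi$ if $z=p$. Since $|A'|<A$ and $|\langle\xi,z\rangle|\le\sinh d$, we have $\langle\omega,\omega\rangle>0$. The squared norm of the gradient is $\langle\omega,\omega\rangle+\langle\omega,z\rangle^2$. So the unit gradient $g$ lies in $\operatorname{span}(p,\xi)+\kappa z$ for some $|\kappa|\le1$.

Optimality gives $\langle g,x\rangle\ge0=\langle g,z\rangle$ for all $x\in\mathcal X$. Equivalently, $\bar z$ minimizes $u\cdot\bar x$ over $\mathcal X$, where $u=g_s/|g_s|$. Since $|g_s|\ge1$ and $z^0\le2$, the coordinates along $e_i$ satisfy $|u_i|\le2|\bar z_i|$ for $i\ge j$.

Write $\bar z=\lambda_0q+\sum_i\lambda_iv_i$ as a convex combination with $q\in K$. If $\lambda_0>0$, then $q=9\rho e_0-\rho u$. Thus $|\bar z_i|\le r+\rho|u_i|$, and so $|u_i|\le3r$ for $i\ge j$.

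Suppose that $\lambda_i>0$ for some $i>j$. Then $v_i$ also minimizes $u\cdot\bar x$. Comparing with $K$ gives $9\rho u_0-\rho\ge-\rho/10$, so $u_0\ge1/10$. Comparing with $v_j$ gives

$$0\le u\cdot(v_j-v_i)\le-h/10+6r^2<0.$$

This contradiction shows that $z\in\mathcal X_j$.

*The error.* Suppose that the output is feasible, say $\bar w=\lambda_0q+\sum_i\lambda_iv_i$ with $q\in K$. Its $e_0$-coordinate gives $8\rho\lambda_0\le|\bar w|$. Taking the inner product with $e_1+\dots+e_N$ gives

$$r(1-\lambda_0)\le\sqrt k\,|\bar w|+\lambda_0\rho\sqrt N\le2\sqrt k\,|\bar w|.$$

As $\lambda_0\le5|\bar w|$, it follows that $|\bar w|\ge r/(3\sqrt k)$.

The average of the $v_i$ is feasible and has norm at most $Nh+r/\sqrt N\le r/(4\sqrt k)$. The error is therefore at least $\frac12(\frac19-\frac1{16})r^2/k\ge10^{-12}k^{-4}$. ∎

## 4 Flat directions and HPD matrices

The manifold $\mathbb P_d$ of HPD matrices with the affine-invariant metric has dimension $d^2$ and curvature in $[-1,0]$. It contains flat directions, so Lemma 3.1 does not apply. Exterior base points still give acceleration, at the price of a factor of the dimension. The argument adapts the Euclidean principle that cutting planes reduce other oracles to linear optimization [22].

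**Theorem 4.1 (Nonpositive curvature).** *Keep the hypotheses of Theorem 3.9, but allow $a=0$, and let $n=\dim\mathcal M$. If $\sigma>0$, a feasible $\varepsilon$-minimizer can be found with $\tilde O(n\sqrt{L/\sigma})$ oracle calls and $\tilde O(\sqrt{L/\sigma})$ evaluations. For $\sigma=0$, the same bounds hold with $\sigma$ replaced by $\varepsilon/D^2$.*

*Proof.* By Lemma 3.3 and the regularization used in Theorem 3.9(2), it suffices to compute an $O(\eta)$-projection of a point $p$ with $d(p,\mathcal X)\le1$ in $O(n\log(2/\eta))$ oracle calls.

On the unit ball of $T_p\mathcal M$, consider the concave function $h(u)=\min_{z\in\mathcal X}\langle u,\mathrm{Log}_pz\rangle$. It takes values in $[-2,2]$, and $h\le d(p,\mathcal X)$. One oracle call gives its value and a supergradient. For any concave function with values in $[-2,2]$ on this ball, the center-of-gravity method finds a value within $4(1-1/e)^{N/n}$ of the maximum in $N$ queries [23, Thm. 2.1]. Choose $N$ to make this at most $\eta$, and let $z_1,\dots,z_N$ be the oracle answers.

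The same run is valid for $h_N(u)=\min_i\langle u,\mathrm{Log}_pz_i\rangle$. Hence $\max h_N\le d(p,\mathcal X)+\eta$. By the minimax theorem, there are convex weights $\lambda_i$ with

$$\Big\|\sum_i\lambda_i\mathrm{Log}_pz_i\Big\|\le d(p,\mathcal X)+\eta.$$

The left side equals $\|\nabla Q(p)\|$, where $Q=\frac12\sum_i\lambda_id^2(\cdot,z_i)$.

We can find $z\in\mathcal X$ with $\|\nabla Q(z)\|\le\eta$ without further calls. Start at $z=z_1$. With $g=\nabla Q(z)$, some index $i$ satisfies $\langle g,\mathrm{Log}_zz_i\rangle\le-\|g\|^2$. Moving to $[z,z_i]_{\|g\|^2/\zeta}$ lowers $Q$ by at least $\|g\|^4/(2\zeta)$, so finitely many such moves suffice.

Since $Q$ is $1$-strongly convex,

$$d(p,z)\le\|\nabla Q(p)\|+\|\nabla Q(z)\|\le d(p,\mathcal X)+2\eta.\qquad∎$$

For the geometric matrix mean, take $\phi=\sum_iw_id^2(\cdot,A_i)$ with convex weights $w_i$. Let $D$ also bound the distances from the starting point to the $A_i$. By (G1), $\phi$ is $(2,2\zeta)$-regular. Theorem 4.1 therefore computes the mean constrained to any compact g-convex set with $\tilde O(d^2)$ oracle calls. The dependence on $1/\varepsilon$ is polylogarithmic, and the minimizer may lie on the boundary. We use (1.2) as a black box here, and do not rely on a closed form for it.

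## 5 Discussion

Under pinched negative curvature, and with arbitrary base points, the worst-case dimension-free exponents of deterministic projection-free optimization are $2$ for convex objectives and $4$ for strongly convex ones. In flat space both equal $1$. The Euclidean lower bounds [2, 3] also show that Theorem 4.1 cannot be made dimension-free.

Our bounds count oracle calls and evaluations. Between calls, the method of Theorem 3.9 uses only geodesic operations and explicit sums of squared distances. For Theorem 4.1 we make no claim about running time. We have not optimized the logarithms or the curvature factors. The upper bounds use exterior base points, and make no claim about methods that query the oracle only at feasible points.
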